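# Tight Worst-case Bounds for Online Subtree Reorganization of Qd-trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytics systems adapt to workload drift by reorganizing tables. Rong, Liu, Sonje and Charikar gave an online policy for this task with a competitive ratio logarithmic in the number of candidate layouts, assuming that every reorganization rewrites the whole table. We ask how far the guarantee can improve when a system pays only for the part it rebuilds.

We compete against all qd-trees of depth at most $h$ over $m$ predicates whose partitions each hold at least a $1/k$ fraction of the rows. Query costs add over partitions, and the adversary is oblivious. For large $k$, $\lceil\log k\rceil\le h\le k$ and $m\ge h^2$, we prove that the randomized competitive ratio of subtree rebuilding is $\Theta(h\log(2k/h)\log m)$. At logarithmic depth this is $\Theta(\log^2k\log m)$, compared with $\Theta(k\log m)$ for full rewrites. The lower bound uses only point lookups and applies even to online algorithms whose layouts are not trees. Finer accounting makes the ratio polynomial again: if only changed partitions are charged, then for every $\delta>0$ it is at least $k^{1/2-\delta}$ for infinitely many $k$, with $h=\log k$ and $m\le k^6$.

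**Index Terms:** data layout optimization, metrical task systems, lower bounds

## I. Introduction

Large tables are stored in partitions, and a query skips each partition whose metadata rules out a match. A qd-tree [2] forms the partitions by routing rows through a decision tree of workload predicates. When the workload drifts, the system must weigh a better tree against the price of rewriting data.

OReO [1] treats this decision as a uniform metrical task system with a changing state space. It is $O(\log n)$-competitive when at most $n$ layouts are available at once, which is optimal in that model. However, a pool of $m$ predicates can define $m^{\Theta(k)}$ trees with $k$ leaves. Against all of them, the guarantee is linear in the number of partitions.

Part of this loss comes from charging for the whole table when one small subtree is at fault. The authors of [1] leave non-uniform reorganization costs as future work. We study the costs that arise from rebuilding parts of a qd-tree, and make three contributions. Throughout, logarithms are binary and $\Lambda=\log(2k/h)$.

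- **A lower bound.** For large $k$, $\lceil\log k\rceil\le h\le k$ and $m\ge h^2$, every randomized algorithm has ratio $\Omega(h\Lambda\log m)$. This holds even if it may use any layout respecting the minimum partition size and pays only for changed partitions, while the offline solution pays for full rewrites.
- **A matching algorithm.** When both sides pay for rebuilt subtrees, ratio $O(h\Lambda\log m)$ is attainable, even if predicates are added and removed online. We do not claim that the algorithm is computationally efficient.
- **A limit on finer accounting.** When both sides pay only for changed partitions, there are instances of logarithmic depth, with polynomially many predicates, whose ratio is at least $k^{1/2-\delta}$.

For shallow trees, the ratio therefore goes from polynomial to polylogarithmic and back as the unit of reorganization shrinks.

## II. Background and Motivation

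We first describe how systems reorganize part of a table (§II-A), and then explain why general results do not determine the ratio (§II-B).

### A. Motivation: Partial Reorganization in Practice

MTO [3] selects subtrees of a qd-tree to rebuild when the workload shifts. Amoeba [4] makes local changes to a partitioning tree, and WAIR [5] reclusters selected partitions. In each case, the cost grows with the amount of data rewritten.

### B. Background: Metrical Task Systems

In a metrical task system (MTS), an algorithm sees a task, chooses a state, and pays for both the move and the task. With $n$ states, the randomized ratio is $\Theta(\log n)$ on the uniform metric [6]. On every metric it is $O(\log^2n)$ [7] and $\Omega(\log n)$ [8].

For qd-trees, the general upper bound gives only $O(k^2\log^2m)$. The general lower bound does not apply, because it lets a task assign an arbitrary cost to each state. The cost of a query is a sum over partitions.

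## III. Overview

This section defines the problem (§III-A), summarizes the results (§III-B), and lists their limitations (§III-C).

### A. Problem Formulation

The *weight* $w(P)$ of a set of rows is the fraction of the table that it contains. A *layout* divides the rows into partitions of weight at least $1/k$. A query $q$ assigns each row set $P$ a cost in $[0,w(P)]$, and a layout pays the sum over its partitions.

Our lower bounds use only *point lookups* with min-max metadata. Here $q$ is a point, and $P$ costs $w(P)$ if its bounding box $\operatorname{box}(P)$ contains $q$, and zero otherwise.

A *pool* holds at most $m$ predicates at any time. A *qd-tree* is a binary decision tree of depth at most $h$ over the current pool whose leaves form a layout. We identify a node with the predicates and outcomes on its path from the root. The *decision* at a node is its predicate, or "leaf".

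Let $\alpha\ge1$ be the cost of rewriting the table. We consider three costs for moving from $s$ to $s'$:

- $d_{\rm full}(s,s')$ is $\alpha$ whenever $s\ne s'$.
- $d_{\rm tree}(s,s')$ is $\alpha$ times the total weight of the common nodes at which the decisions differ. These nodes are the roots of the rebuilt subtrees.
- $d_{\rm part}(s,s')$ is $\alpha$ times the total weight of the partitions of $s$ that are absent from $s'$.

All three obey the triangle inequality, and $d_{\rm part}\le d_{\rm tree}\le d_{\rm full}$. The first and last are also defined for layouts that are not trees.

Each step presents a query, adds one predicate, or removes one predicate. The system then chooses a qd-tree and pays for the move and for the query, if there is one. An algorithm is $\rho$-competitive if, on every sequence fixed in advance, its expected cost is at most $\rho$ times the offline optimum plus a constant independent of the sequence.

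### B. Results Overview

The table gives the best ratio that can be guaranteed over all tables and pools, when both sides use qd-trees and pay the same type of cost. The bounds hold for every $\alpha\ge1$ and sufficiently large $k$.

| Cost | Ratio | Conditions | Theorems |
|---|---|---|---|
| $d_{\rm full}$ | $\Theta(k\log m)$ | $\lceil\log k\rceil\le h\le k$, $m\ge h^2$ | IV.2 |
| $d_{\rm tree}$ | $\Theta(h\Lambda\log m)$ | $\lceil\log k\rceil\le h\le k$, $m\ge h^2$ | IV.1, V.1 |
| $d_{\rm part}$ | $\Omega_r(k^{1/2-1/(2r)})$ | fixed $r\ge2$, $k$ a power of $4^r$, $h=\log k$, $m=k^6$ | VI.1 |

### C. Assumptions and Limitations

The data is static, and reorganization takes effect immediately. The hard tables are artificial and large. Their lookups return no rows, so a suitable layout answers them at zero cost. The lower bounds need not persist if every query carries a fixed minimum charge.

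The three ratios have different offline benchmarks. The large ratio under $d_{\rm part}$ means that foresight becomes more valuable, since no schedule costs more under $d_{\rm part}$ than under $d_{\rm tree}$. We do not determine the exact ratio under $d_{\rm part}$.

## IV. Lower Bounds via a Branching Process

We reduce lookups to a tiling game, build a table whose permitted tilings are all trees, and then generate requests by a recursive random process.

### A. From Lookups to Tilings

Consider a table with 0/1 columns. A *cell* is a row set of weight exactly $1/k$ that consists of all rows in some subcube. A *tiling* is a layout made of cells.

In the *tiling game*, each request is a family $\mathcal F$ of cells that contains a tiling. The player must move to a tiling contained in $\mathcal F$, and pays only for movement, measured by $d_{\rm part}$ or $d_{\rm full}$.

**Lemma IV.1.** *Each request $\mathcal F$ can be translated into a finite batch of point lookups that is free for every tiling in $\mathcal F$. Every deterministic online algorithm for these lookups, even one using arbitrary layouts, yields an online player whose total cost is larger by at most $\alpha$.*

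*Proof.* A *sweep* looks up the center of $\operatorname{box}(P)$ for every row set $P\notin\mathcal F$ of weight at least $1/k$. The batch consists of $\lceil2\alpha k\rceil$ sweeps.

Bounding boxes are faces of the unit cube. If the center of $\operatorname{box}(P)$ lies in $\operatorname{box}(C)$ for some $C\in\mathcal F$, then $\operatorname{box}(P)\subseteq\operatorname{box}(C)$. Hence $P\subseteq C$, and comparing weights gives $P=C$, a contradiction. Tilings in $\mathcal F$ therefore pay nothing.

If the algorithm serves some lookup of the batch with a tiling in $\mathcal F$, the player moves to that tiling. Otherwise we call the batch *bad*, and the player chooses any permitted tiling.

In each sweep of a bad batch, the algorithm either changes its layout or reads a partition, at cost at least $1/k$. The batch thus costs at least $2\alpha$, which covers the player's moves at this request and the next. The triangle inequality covers the moves between consecutive batches that are not bad. The first move costs at most $\alpha$. ∎

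We use the lemma with Yao's principle. Suppose a random *phase* of requests costs every deterministic player at least $A$ in expectation, and costs an offline qd-tree schedule at most $B$, from any starting layouts. Repeating independent phases shows that no randomized algorithm has ratio below $A/B$.

### B. Constructing the Table

Assume that $k$ is large, $\lceil\log k\rceil\le h\le k/4$ and $m\ge h^2$. Set

$$L=\left\lfloor\log\frac{k}{2h}\right\rfloor,\qquad g=1+\left\lfloor\frac{h-\lceil\log k\rceil}{L}\right\rfloor,\qquad \gamma=\left\lfloor\frac m{4h}\right\rfloor .$$

Then $L\ge1$, $g\le h$ and $\gamma\ge m^{1/3}$.

**Shape.** We define a binary tree $\Gamma$ with $k$ leaves. The *size* of a node is its number of leaves. A node of size $n\ge2$ at depth $e$ has a 0-child and a 1-child, whose sizes are

- $1$ and $n-1$, if $e<Lg$ and $g$ does not divide $e+1$;
- $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, otherwise.

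Thus $\Gamma$ begins with $L$ stages, each of which peels off $g-1$ leaves and then halves the rest.

A stage turns size $n$ into two sizes that are at least $(n-g)/2$. By induction, for $j\le L$ the $2^j$ nodes at depth $jg$ have size at least $k/2^j-g$. Since $k/2^L\ge2g$, every stage is well defined, and the nodes at depth $Lg$ have size at least $k/2^{L+1}$. The depth of $\Gamma$ is at most $L(g-1)+\lceil\log k\rceil\le h$.

**Columns.** The *type* of an inner node consists of its depth, its size and its *side*. The side is $b$ for a $b$-child, and 0 for the root. Inner nodes of equal depth differ in size by at most one, so there are at most $4h$ types.

Give each type its own *group* of $\gamma$ columns. A column in this group equals 1 with probability equal to the size of the 1-child divided by the size of the node. The table realizes the product of these distributions exactly, repeating rows as needed. In particular, every 0/1 point occurs. The pool has one predicate per column and never changes.

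**Legal nodes.** Take a path from the root of $\Gamma$. At each node that the path leaves, choose a column from that node's group and fix it to the side taken. The resulting subcube is a *legal node*. Its weight is the size of the path's endpoint divided by $k$.

Different depths use different columns, so a legal node determines its path and all its ancestors. A *legal cell* is a legal node whose path ends at a leaf. A *legal tree* labels every inner node of $\Gamma$ with a column from its group.

**Lemma IV.2.** *Every tiling by legal cells is the set of leaves of a legal tree.*

*Proof.* Let $v$ be an inner legal node with depth $e$ and group $G$, tiled by legal cells that descend from it. It suffices to show that these cells all fix the same column of $G$. We can then recurse into the two children, starting from the root.

The *slice* of a 0/1 point $y\in v$ consists of the points that agree with $y$ outside $G$. Each cell fixes exactly one column of $G$, so it meets the slice in a half-cube or not at all. Two half-cubes are disjoint only when they are complementary. Hence exactly two cells $C_0,C_1$ meet the slice, and they fix a common column $i(y)\in G$ to 0 and 1, respectively.

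Suppose we flip a coordinate of $y$ outside $G$ that one of $C_0,C_1$ leaves free. That cell still meets the new slice, so $i(y)$ is unchanged.

Such flips bring every $y$ to the same slice. First, set to 0 all columns of depth at most $e$ that lie outside $G$ and are not fixed by $v$. No cell under $v$ fixes them. Next, for $e'=e+1,e+2,\dots$, set each column of depth $e'$ to the side of its type, one column at a time.

To check these flips, note that the current $C_b$ takes side $b$ at depth $e$. The values already set force it to keep taking side $b$ at all later depths before $e'$, for as long as its path continues. If both cells fix a column of depth $e'$, those columns therefore belong to types with different sides, and are distinct. So every flip is of the allowed kind.

It follows that $i(y)$ is constant. Every cell meets some slice, which proves the claim. ∎

### C. Generating the Workload

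A legal node at depth $jg$, for $j\le L$, has *level* $j$. Nodes of level $L$ are called *blocks*.

A node $v$ of level $j<L$ has $M=\gamma^g$ *options*, one for each choice of the $g$ columns in its stage. Option $a$ produces two nodes $v_{a,0},v_{a,1}$ of level $j+1$. A legal tree containing $v$ uses exactly one option there, and has $W_j=2^{L-j}$ blocks under $v$. Different options share no blocks.

To *request* a block is to present all legal cells that do not descend from it. By Lemma IV.2, the player must then hold a legal tree without that block. A move *drops* a block if the block belongs to the old tree but not the new one. All its cells then disappear, so each dropped block costs at least $\alpha2^{-L-1}$ under $d_{\rm part}$.

> **Algorithm 1: Hit$(v)$**
> 1. If $v$ is a block, request it and return.
> 2. Toss a fresh fair coin for each option of $v$.
> 3. For each option $a$ with heads, in a fixed order, call Hit$(v_{a,0})$ twice and then Hit$(v_{a,1})$ twice.

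Along any fixed path, a call produces zero or two calls at the next level with equal probability. This branching process is critical, so the expected damage to the player does not decay with depth. The offline solution, on the other hand, can choose options along which the process dies out unusually fast. The idea of a random race, and the accounting for a player who abandons it, are adapted from Bubeck, Coester and Rabani [8].

For the analysis, we also let the player *quit* at any request. This move drops all its blocks and leaves it with no tree and no further costs.

**Lemma IV.3.** *Fix a deterministic player and all coins tossed before a call to Hit$(v)$, where $v$ has level $j$ and belongs to the player's tree. Let $X$ count the blocks under $v$ dropped during the call, up to and including the first move that removes $v$, if there is one. Then $\mathbf E[X]\ge W_j/4$.*

*Proof.* We use downward induction on $j$. For a block, $X=1$.

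Let $j<L$, write $W=W_j$, and let $a$ be the option in use when the call begins. Condition on heads for $a$, which has probability $1/2$. The *break* is the first move of the call after which the player no longer uses $a$ at $v$. If it occurs, it contributes $W$ to $X$.

Consider the four subcalls for option $a$. If the $i$-th begins before the break, let $Y_i$ be its own count, as defined in the lemma. Otherwise set $Y_i=W/8$. By induction, $\mathbf E[Y_i]\ge W/8$.

We claim that $X\ge Y_1+\dots+Y_4$. Before the break, every drop counted by some $Y_i$ is also counted by $X$, and no drop is counted by two of them. The break contributes at most $W/2$ to the subcall in progress, if any, and ends that subcall's count. Subcalls beginning afterwards contribute at most $4\cdot W/8$. The break's contribution of $W$ to $X$ covers both amounts.

Therefore $\mathbf E[X]\ge\frac12\cdot4\cdot W/8=W/4$. ∎

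A node *survives* a set of calls if it has a legal subtree none of whose blocks is requested. Define

$$p=\inf_{r\ge1}\Pr\left[\operatorname{Bin}(r^2,\tfrac12)\le\tfrac12(r-1)^2\right].$$

Every term is positive, and by the central limit theorem the terms tend to $\Pr[\mathcal N(0,1)\le-2]$. Hence $p\in(0,\frac12]$ is an absolute constant. Let $\theta$ be the largest integer with $p^\theta\ge4/M$. For large $k$, we have $\theta=\Omega(g\log m)$.

**Lemma IV.4.** *A node of level $L-r$ survives at most $\theta r^2$ independent calls to it with probability at least $1/2$.*

*Proof.* For $r=0$ there are no calls. For $r\ge1$, we may assume that there are exactly $\theta r^2$, since extra calls only reduce the chance of survival.

Let $H_a$ be the number of heads for option $a$. Splitting its coins into $\theta$ sets of size $r^2$ gives

$$\Pr\left[2H_a\le\theta(r-1)^2\right]\ge p^\theta\ge4/M.$$

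Given $H_a$, the nodes $v_{a,0}$ and $v_{a,1}$ each receive $2H_a$ independent calls. On the displayed event, induction shows that both survive with probability at least $1/4$.

Each option thus provides a surviving subtree with probability at least $1/M$. Different options use disjoint coins, so all fail with probability at most $(1-1/M)^M<1/2$. ∎

**Theorem IV.1.** *Let $k$ be sufficiently large, $\lceil\log k\rceil\le h\le k$ and $m\ge h^2$. There is a table and a fixed pool on which every randomized algorithm has ratio $\Omega(h\Lambda\log m)$ for point lookups. This holds even if the algorithm uses arbitrary layouts and pays $d_{\rm part}$, while the offline solution uses qd-trees and pays $d_{\rm full}$.*

*Proof.* Suppose first that $h\le k/4$. A phase begins by presenting all legal cells. It continues with $T=\theta L^2$ independent calls to Hit(root). We cut the phase short just before the first request, if any, that would leave no legal tree avoiding all blocks requested in the phase. The offline solution holds one surviving tree and pays at most $\alpha$.

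Given a player, extend it to the uncut sequence by quitting at that first fatal request. This is an online rule. By Lemma IV.4, the extended player still has a tree at the start of each root call with probability at least $1/2$. By Lemma IV.3, it drops at least $T2^L/8$ blocks in expectation. Quitting accounts for at most $2^L$ of them. The original player therefore has expected cost at least

$$\frac\alpha2\left(\frac T8-1\right).$$

It remains to estimate $T=\Omega(L^2g\log m)$. We have $\Lambda<L+3\le4L$. If $h\ge2\lceil\log k\rceil$, then $Lg>h-\lceil\log k\rceil\ge h/2$. Otherwise $Lg\ge L\ge h/3$ for large $k$. Thus $T=\Omega(h\Lambda\log m)$, and Lemma IV.1 gives the bound.

For $h>k/4$, use the construction for depth $\lfloor k/4\rfloor$. Both depths give $h\Lambda=\Theta(k)$. ∎

### D. Comparing with Full Rewrites

The same table shows that OReO's guarantee is tight against all qd-trees.

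**Theorem IV.2.** *Under the conditions on $k,h,m$ in Theorem IV.1, the optimal ratio under $d_{\rm full}$ is $\Theta(k\log m)$.*

*Proof.* Listing decisions in preorder shows that at most $(m+1)^{2k}$ trees are available at once. The $O(\log n)$ bound for uniform costs and at most $n$ available states [1], [6] gives the upper bound.

For the lower bound, use the table for depth $\lceil\log k\rceil$. Every split of $\Gamma$ is then a halving. A node of size at least four has two children of size at least two, so $\Gamma$ has at least $k/3$ nodes of size two.

Fix the columns at all other inner nodes, and give each node of size two $2^{\lfloor\log\gamma\rfloor}$ candidate columns. Present the cells of all trees that use these choices. Then repeatedly discard a uniformly random half of one candidate set and present the remaining cells, until every set is a singleton.

Each of the at least $(k/3)\lfloor\log\gamma\rfloor$ discards forces a move with probability $1/2$. The offline solution moves once, to the final tree. ∎

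## V. Subtree Reorganization via Nested Experts

We now match Theorem IV.1 by placing an experts algorithm at every possible node. Each expert fixes all decisions until the weight has halved, so that only $O(\log k)$ algorithms are nested along any path.

### A. Overview of Shifted Multiplicative Weights

The building block is a version of the shifted update of [9], [10]. We include its analysis because we need it on arbitrary time intervals.

Fix a positive prior distribution $\pi$ on a finite set of experts, a switching cost $D>0$, and $\eta>0$. Put $\beta=\eta/D$. At each step, expert $a$ has loss $\ell_a\in[0,\infty]$, and some loss is finite. The algorithm keeps a distribution $x$ and updates $y=x+\pi$ by

$$y'_a=\max\{\pi_a,\;y_ae^{\beta(\lambda-\ell_a)}\},$$

where $\lambda\ge0$ is chosen so that $\sum_ay'_a=2$. Such a value exists because the sum is continuous in $\lambda$, is at most 2 at zero, and is unbounded. The new distribution $x'=y'-\pi$ puts no mass on infinite losses.

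**Lemma V.1.** *For every interval $I$ and expert $a$,*

$$\sum_{t\in I}\Big(\langle x_t,\ell_t\rangle+D\,\mathrm{TV}(x_{t-1},x_t)\Big)\le(1+2\eta)\Big(\sum_{t\in I}\ell_{t,a}+\frac D\eta\ln\frac4{\pi_a}\Big),$$

*where $\mathrm{TV}$ is total variation distance.*

*Proof.* In one step, let $z_b=\ln(y'_b/y_b)$ for each expert $b$. Then $\beta(\lambda-\ell_b)\le z_b\le\beta\lambda$, with equality on the left when $x'_b>0$.

The right inequality gives $\mathrm{TV}(x,x')\le\sum_by'_b(1-e^{-\beta\lambda})\le2\beta\lambda$. Nonnegativity of relative entropy gives $\sum_by'_bz_b\ge0$, so

$$\langle x',\ell\rangle=\lambda-\frac1\beta\sum_bx'_bz_b\le\lambda+\frac1\beta\sum_b\pi_bz_b.$$

Over $I$, the last sum telescopes to at most $\sum_b\pi_b\ln(y_b^{\rm end}/\pi_b)$, which is at most $\ln2$ by Jensen's inequality. The total cost is thus at most $(1+2\eta)\sum_I\lambda_t+\beta^{-1}\ln2$.

Finally, summing the left inequality for expert $a$ gives $\sum_I\lambda_t\le\sum_I\ell_{t,a}+\beta^{-1}\ln(2/\pi_a)$. ∎

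### B. Supporting Trees and Changing Predicates

Store the pool in $m$ slots, with each predicate keeping its slot until it is removed. A node is *live* if its path uses current predicates, its depth is at most $h$, and its weight is at least $1/k$.

In a tree, the *spine* of $v$ consists of the nodes in its subtree with weight greater than $w(v)/2$. These form a path starting at $v$. Their children outside the spine are its *hanging nodes*. The *plan* at $v$ is the word of decisions along the spine, each written as a slot number or "leaf".

A word is *available* at $v$ if it is currently the plan of some valid subtree. The word "leaf" is available at every live node. On words $a$ of length $1\le|a|\le h+1$, use the prior proportional to $(2m+2)^{-|a|}$. These numbers sum to less than one, so $\ln(4/\pi_a)=O(|a|\log m)$.

For $0<\varepsilon\le1$, define

$$\mu_v=\min\Big\{1,\sqrt{k\,w(v)/h}\Big\},\qquad\eta_v=\frac{\varepsilon\mu_v}{20\Lambda}.$$

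Each live node $v$ runs an algorithm $\mathcal A_v$, which starts with the plan "leaf" whenever $v$ becomes live. The system follows $\mathcal A_{\rm root}$ and only simulates the others.

> **Algorithm 2: One step of $\mathcal A_v$**
> 1. For each available plan $a$, let $\ell_a$ be the sum of the expected costs of $\mathcal A_u$ in this step over its hanging nodes $u$. If the spine ends in a leaf, add that leaf's query cost.
> 2. Give every unavailable word infinite loss.
> 3. Update $x$ as in §V-A, with $D=\alpha w(v)$ and $\eta=\eta_v$.
> 4. Using private randomness, move to a plan with distribution $x'$, changing plans with probability $\mathrm{TV}(x,x')$.
> 5. Output this spine, with the current subtree of $\mathcal A_u$ attached at each hanging node $u$.

The losses are deterministic, so the choice of plan is independent of the algorithms below $v$. A change of plan costs at most $\alpha w(v)$. Otherwise, the reorganization cost is the sum of those at the hanging nodes. Lemma V.1 therefore bounds the expected cost of $\mathcal A_v$ on every interval during which $v$ is live.

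**Theorem V.1.** *Let $1\le h\le k$, $m\ge2$ and $0<\varepsilon\le1$. Consider any sequence of queries and pool updates, and any offline qd-tree schedule with query cost $C_{\rm query}$ and reorganization cost $C_{\rm reorg}$ under $d_{\rm tree}$. The expected cost of Algorithm 2 under $d_{\rm tree}$ is at most*

$$(1+\varepsilon)\,C_{\rm query}+O\!\left(\varepsilon^{-1}h\Lambda\log m\right)(C_{\rm reorg}+\alpha).$$

*Proof.* The *heads* of a tree are its root and, recursively, the hanging nodes of every head's spine. Their spines partition the nodes of the tree. Call a head $u$ *large* if $k\,w(u)\ge h$, and *small* otherwise.

Along a path, each head has at most half the weight of the previous one. A path thus has at most $\Lambda$ large heads, and its small heads satisfy $\sum\mu_u\le\sum_{i\ge0}2^{-i/2}<4$. Since $\Lambda\ge1$, the heads on any path satisfy $\sum\eta_u\le\varepsilon/4$, and hence

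$$\prod_u(1+2\eta_u)\le e^{\varepsilon/2}\le1+\varepsilon.\tag{1}$$

Next, let $v$ be a head, and let $a_u$ denote the plan at $u$. We claim that

$$\sum_{\text{heads }u\text{ in the subtree of }v}\frac{w(u)\,|a_u|}{\mu_u}\le8h\,w(v).\tag{2}$$

The term of a large head is at most twice the total weight of its spine. These terms sum to at most $2(h+1)w(v)\le4h\,w(v)$. For a small head, the subtree has at least $|a_u|$ leaves, so $|a_u|\le k\,w(u)=h\mu_u^2$. Its term is at most $h\,w(u)\mu_u$. Summing row by row bounds these terms by $4h\,w(v)$, which proves (2).

We now divide the offline schedule into nested *episodes*. The episodes of the root are the maximal intervals on which its plan is constant. Within an episode, divide time in the same way for each hanging node, and continue recursively.

Apply Lemma V.1 to every episode, with its offline plan as the comparison expert. Substituting these inequalities into one another and using (1) bounds the expected cost of $\mathcal A_{\rm root}$ by

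$$(1+\varepsilon)\,C_{\rm query}+O\!\left(\varepsilon^{-1}\Lambda\log m\right)\sum_{\text{episodes }(u,a)}\frac{\alpha\,w(u)\,|a|}{\mu_u}.\tag{3}$$

By (2), the episodes beginning at the first step contribute at most $8h\alpha$ to the sum.

At a later step, consider the topmost episodes that begin there. Their heads $v$ have disjoint row sets, and each belongs to both the old and the new offline tree, with different plans. The first differing decision occurs at a common node of weight greater than $w(v)/2$. The offline schedule therefore pays at least $\frac\alpha2\sum_vw(v)$ in this step.

Every episode beginning at this step lies under one of these heads. By (2), their contribution is at most $16h$ times the offline payment. The sum in (3) is thus at most $16h\,C_{\rm reorg}+8h\alpha$. Moving from the system's initial layout adds at most $\alpha$. ∎

**Remark V.1.** Theorems IV.1 and V.1 determine the ratio under $d_{\rm tree}$ up to a constant factor. The gain over full rewrites depends on limiting the depth. At $h=k$, both ratios are $\Theta(k\log m)$.

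## VI. Lower Bound for Partition-level Rewrites

Under $d_{\rm part}$, the offline solution can replace its whole tree while changing only a few partitions. We exploit this by storing a hidden codeword in the layout. Checking a parity will require few changes, whereas correcting a wrong bit will require many.

**The code.** Fix an integer $r\ge2$ and a large power of two $Q$. Put $K=Q^r$ and $k=K^2$. Let $\mathcal C$ consist of the functions $x:\mathbb F_Q^r\to\mathbb F_2$ that sum to zero on every affine line. This is a standard code; see [14]. Its dimension $n$ satisfies

$$(Q-1)^r/r!\le\binom{Q-2+r}{r}\le n\le K.$$

Indeed, every polynomial over $\mathbb F_Q$ of degree at most $Q-2$ sums to zero on every line, and the 0/1 matrix of constraints has the same rank over $\mathbb F_2$ and $\mathbb F_Q$. Choose points $y_1,\dots,y_n$ whose values are independent fair bits when $x$ is uniform in $\mathcal C$.

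**The rows.** For each $z\in\mathbb F_Q^r$, create $2K$ rows arranged in a cycle. This gives $2k$ rows in total. The cycle of $z$ has two perfect matchings, $M_z^0$ and $M_z^1$. In each $M_z^b$, mark one edge as its *port*, and name one of its ends the first and the other the second.

The lines through $y_i$, with $y_i$ removed, partition the other points into *punctured lines* of odd size $Q-1$. Define the $i$-th *order* of the rows by listing these punctured lines one after another, followed by $y_i$. The rows of each point appear consecutively, in cyclic order.

**The columns.** Create an indicator column, and its predicate, for every set consisting of a prefix of one of the $n$ orders together with at most four further rows. There are at most $n(2k+1)^5\le k^6$ columns. They include the indicator of each single row, so every pair of rows is a cell. A graph on the rows can therefore serve as a request, and its tilings are its perfect matchings.

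**Theorem VI.1.** *Fix $r\ge2$, and let $k=Q^{2r}$ for a sufficiently large power of two $Q$. With $h=\log k$ and a fixed pool of at most $k^6$ predicates, there is a table on which every randomized algorithm has ratio $\Omega_r(k^{1/2-1/(2r)})$ for point lookups under $d_{\rm part}$. This holds even if the algorithm uses arbitrary layouts.*

*Proof.* A phase draws $x$ uniformly from $\mathcal C$ and presents graphs $G_1,\dots,G_n$. To form $G_i$, put $b=1-x(y_i)$ and start with all the cycles. For every $z\ne y_i$, delete the port of $M_z^b$. On each punctured line through $y_i$, join the first ends of the deleted ports into one clique, and the second ends into another.

*Perfect matchings of $G_i$.* A cycle without its port is a path with an even number of vertices, and only its ends have outside neighbors. A perfect matching of $G_i$ therefore either restricts to $M_z^{1-b}$, or uses $M_z^b$ without its port and matches both ends outside. The cycle of $y_i$ uses one of its own two matchings. In this way, every perfect matching encodes a bit $\xi(z)$ for each $z$.

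On a punctured line $S$, the first ends that are matched outside must pair up with one another. So an even number of points of $S$ have $\xi(z)=b$. Since $|S|$ is odd, this is equivalent to

$$\sum_{z\in S}\xi(z)=x(y_i)\pmod2.\tag{4}$$

*Online cost.* Before request $i\ge2$, the player's bits are independent of $x(y_i)$. Each of the at least $K/Q$ punctured lines thus violates (4) with probability $1/2$. Repairing a violated line requires changing one of its bits, which removes at least $K-1$ partitions of weight $1/K^2$. The lines are disjoint, so the request has expected cost at least

$$\alpha\cdot\frac K{2Q}\cdot\frac{K-1}{K^2}\ge\frac\alpha{4Q}.$$

*Offline cost.* The offline solution encodes $x$, which always satisfies (4). On each punctured line, it pairs the points with $x(z)=b$ consecutively in the $i$-th order, and matches their corresponding port ends. It keeps the $K(K-1)$ non-port edges of the matchings $M_z^{x(z)}$ throughout the phase. Each request after the first changes at most $K$ partitions, so the phase costs at most $\alpha+n\alpha/K\le2\alpha$.

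*Offline trees.* Any prefix of the $i$-th order is crossed by at most four edges of this matching. At most two are cycle edges. At most two are clique edges, because different pairs of points span disjoint stretches of the order.

Sort the $k$ edges by their earlier endpoints. The union of the first $j$ edges is then a prefix together with at most four rows, so it is a predicate in the pool. Binary search on $j$ represents the matching by a qd-tree of depth $\log k$.

By Lemma IV.1, the ratio is at least $(n-1)/(8Q)=\Omega_r(Q^{r-1})$, as claimed. ∎

**Remark VI.1.** For the same table and pool, Theorem V.1 gives ratio $O(\log^3k)$ under $d_{\rm tree}$.

## VII. Related Work

*1) Data Layout Optimization:* We take the objective and the model of changing candidates from OReO [1]. MTO [3] and Amoeba [4] choose partial reorganizations by their estimated benefit. WAIR [5] proves a logarithmic amortized overhead for reclustering on a single key under range queries. That bound does not compare against schedules that choose among predicates.

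*2) Lower Bounds for Task Systems:* The closest technique is that of Bubeck, Coester and Rabani [8], who obtain $\Omega(\log^2n)$ on specially constructed $n$-point metrics. They advance two paths at random, retain the one that lags, and analyze the player using an escape price. Our version runs the race among $M$ options, each with two independent subtables, and its offline solution stays in one state for a whole phase. Lemmas IV.1 and IV.2 make the bound hold for actual lookups and arbitrary online layouts.

*3) Combining Online Algorithms:* Nesting uniform-metric algorithms along a tree goes back to [11], and was developed in [12] and [7]. In those works a state is one point of a tree metric. Here a state is an entire decision tree, and the algorithm operates in both children of each split at once.

*4) Multistage Optimization:* Gupta, Talwar and Wieder [13] study additive costs with a charge for changed elements. They give polylogarithmic online guarantees for matroid bases and prove that the offline problem for perfect matchings is hard to approximate. Theorem VI.1 also uses matchings, but it bounds online algorithms with unlimited computation.

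## VIII. Discussion and Future Work

Three questions remain. First, we do not know whether the exponent $1/2$ approached in Theorem VI.1 is the right one. Second, Algorithm 2 simulates every possible node, and it would be useful to obtain its guarantee from a few calls to a layout generator. Third, our hard workloads consist of empty lookups. Workloads in which each query returns a substantial share of the table may admit smaller ratios.

## IX. Conclusion

For large $k$, $\lceil\log k\rceil\le h\le k$ and $m\ge h^2$, online subtree rebuilding has competitive ratio $\Theta(h\log(2k/h)\log m)$ against all qd-trees. For shallow trees, this improves exponentially on the dependence on $k$ required by full rewrites. Neither a different partitioning scheme nor partition-level rewriting improves it further against the same benchmark. Once the benchmark also pays only for changed partitions, the worst-case ratio is again polynomial in $k$.
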